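# A Sharp Spectral Threshold for the Stability of Cloud K-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloud K-SVD, introduced by Raja and Bajwa, learns a dictionary from data spread over a network by replacing each singular vector computation in K-SVD with a distributed power method. Its existing guarantee requires on the order of $T_dK$ power iterations per atom update, where $K$ is the number of atoms and $T_d$ is the number of dictionary learning iterations. This paper determines when the factor $K$ is needed. Let $r<1$ bound the ratio of the second to the first singular value of the error matrices of centralized K-SVD. If $r<1/2$, then $O(T_d+\log K)$ power iterations suffice. If $r\ge 1/2$, then $T_dK\log\frac{r}{1-r}/\log r^{-2}+O(T_d\log K)$ iterations suffice. Explicit overcomplete instances show that neither the threshold $1/2$ nor this leading constant can be improved, and that linear growth in $T_d$ is necessary for every $r\in(0,1)$. The underlying perturbation bound applies to any decentralized eigenvector solver.

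**Index Terms:** Consensus averaging, dictionary learning, error propagation, K-SVD, lower bounds, power method.

## I. Introduction

Many distributed learning algorithms imitate a centralized algorithm one step at a time. Each step is carried out only approximately, because the sites can exchange only finitely many messages. The communication cost then depends on two things: the cost of performing one step to a given accuracy, and the accuracy needed to keep the accumulated error small.

This paper studies the second question for cloud K-SVD [1], a distributed form of the K-SVD dictionary learning algorithm [2]. Raja and Bajwa showed that its dictionaries stay close to the centralized one when each atom update uses order $T_dK$ power iterations, each with order $T_dK\,T_{mix}$ consensus iterations. Here $T_{mix}$ is a mixing time of the network. Their analysis lets every atom update multiply the current error by a factor of at least 13, and it leads to order $(T_dK)^3T_{mix}$ communication rounds in total. Dictionaries often have hundreds of atoms, so it matters whether this growth in $K$ belongs to the algorithm or to the analysis.

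### A. Our Contributions

Our first contribution is a sharper stability theorem for the unchanged algorithm. Up to an adjustable slack, an update whose error matrix has singular value ratio $r$ contributes a factor $\max\{1,r/(1-r)\}$ to the growth of errors. Thus errors do not compound across atoms when $r<1/2$. In that regime, for fixed $T_d$, the total communication falls from cubic to nearly linear in $K$.

Our second contribution is a pair of lower bounds for the algorithm itself, with its random starting vectors and with exact consensus. The table lists the number of power iterations per atom update when the accuracy and the conditioning parameters are fixed.

| Regime | Sufficient in [1] | Sufficient here | Necessary in the worst case |
|---|---|---|---|
| $r<1/2$ | $O(T_dK)$ | $O(T_d+\log K)$ | $\Omega(T_d)$ |
| $r=1/2$ | $O(T_dK)$ | $O(T_d\log K)$ | $\Omega(T_d)$ |
| $r>1/2$ | $O(T_dK)$ | $(1+o(1))\,T_dK\,\frac{\log(r/(1-r))}{\log r^{-2}}$ | the same leading constant |

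### B. Relationship to Previous Work

The closest work is [1, Theorem 1], whose algorithm and assumptions we adopt. We know of no later improvement of its dependence on $T_dK$, and of no lower bound for it.

The eigenvector subproblem has been improved considerably. Hardt and Price [3] analyzed the power method with noise. Ye and Zhang [4] made the number of consensus rounds per iteration independent of the accuracy, and Aguié, Even and Massoulié [5] obtained accelerated convergence. The iteration bounds of all these solvers are proportional to $\log(1/\varepsilon)$ at accuracy $\varepsilon$. The analysis in [1] requires $\log(1/\varepsilon)$ of order $T_dK$, so substituting a better solver leaves the factor $K$ in place. Our Theorem 4 relaxes the required accuracy and can be combined with any of them.

Other decentralized dictionary learning methods [6], [7] optimize different objectives and do not track K-SVD. Ruetz and Schnass [8] prove convergence of an approximate centralized K-SVD under a random signal model. Error propagation through successive rank-one approximations has been studied for deflation [9], [10]. K-SVD differs from deflation because it adds a new term to the residual and changes the active columns before each approximation.

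Several of our tools are known.

- Lemma 1 is the usual inequality for projections onto sets of positive reach [11], specialized to rank one. The derivative and condition number of low-rank approximation appear in [12], [13].
- Lemma 2 is a weighted form of the energy argument for relaxation methods [14].
- Lemma 3 is a variant of the restricted stability theorem of Mehta and Gray [15].
- Theorem 3 follows the method of [3].
- The lower bounds use the standard invariant cone method for unstable fixed points.

What is new is the propagation bound for K-SVD, the threshold, and the instances that attain it.

### C. Notation and Paper Organization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The operator norm is $\|\cdot\|_2$, and singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The columns of $D$ indexed by $I$ form $D_I$, with pseudoinverse $D_I^+$. For unit vectors, $\operatorname{dist}(u,v)=\|uu^{\mathsf T}-vv^{\mathsf T}\|_2$ is the sine of the angle between their spans. It is at most $\|u-v\|$, and $\|u-v\|\le\sqrt2\operatorname{dist}(u,v)$ when $u^{\mathsf T}v\ge0$.

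Sections II and III describe the problem and the algorithms. Section IV states the results, Section V constructs the worst-case instances, and Section VI concludes. Proofs are in the appendices, and auxiliary notation is local to each appendix.

## II. Problem Formulation

The columns $y_1,\dots,y_S$ of $Y=[Y_1\ \cdots\ Y_N]\in\mathbb R^{n\times S}$, $n\ge2$, are divided among $N$ sites. The sites communicate through a nonnegative doubly stochastic matrix $W$ supported on the network. We assume that its mixing time

$$T_{mix}=\min\Big\{m\ge1:\ \max_i\big\|e_i^{\mathsf T}W^m-\tfrac1N\mathbf 1^{\mathsf T}\big\|_1\le\tfrac12\Big\}$$

is finite. The aim is to learn $K$ unit-norm atoms such that each sample is approximated by at most $T_0$ of them.

Let $d_k^{(t)}$ be atom $k$ of centralized K-SVD after iteration $t$, and let $\hat d_{i,k}^{(t)}$ be its counterpart at site $i$. Both algorithms start from the same dictionary $D^{(0)}$ and use the same regularization parameters. We seek to control

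$$\mathrm{Err}=\max_{t\le T_d}\ \max_{i,k}\ \operatorname{dist}\big(\hat d_{i,k}^{(t)},d_k^{(t)}\big).$$

## III. Cloud K-SVD

### A. Dictionary Learning Using K-SVD

As in the analysis of [1], iteration $t$ begins with the lasso codes

$$x_s^{(t)}=\arg\min_x\ \tfrac12\|y_s-D^{(t-1)}x\|^2+\tau^{(t)}\|x\|_1,\tag{1}$$

where $\tau^{(t)}>0$ is such that each code has at most $T_0$ nonzero entries.

Let $\Pi_k^{(t)}$ be the diagonal zero-one matrix selecting the samples that use atom $k$. Let $G_k^{(t)}$ be the contribution of that atom, with columns $d_k^{(t-1)}x_s^{(t)}(k)$. For $k=1,\dots,K$, K-SVD forms

$$E_k^{(t)}=\Big(Y-\sum_{j<k}A_j^{(t)}-\sum_{j>k}G_j^{(t)}\Big)\Pi_k^{(t)},\qquad A_k^{(t)}=d_k^{(t)}d_k^{(t)\mathsf T}E_k^{(t)},\tag{2}$$

where $d_k^{(t)}$ is the dominant left singular vector of $E_k^{(t)}$. Deleting the unselected columns gives the reduced error matrix of [1], [2].

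### B. Collaborative Dictionary Learning Using Cloud K-SVD

Each site applies (1) and (2) to its own columns with its own atoms. We mark the resulting global matrices with hats.

To obtain a new atom, site $i$ forms $\hat M_i=\hat E_{i,k}\hat E_{i,k}^{\mathsf T}$ from its columns $\hat E_{i,k}$ of $\hat E_k^{(t)}$. Starting from a common unit vector $q^{init}$, the sites repeat the following step $T_p$ times:

$$v_i=\sum_j[W^{T_c}]_{ij}\hat M_jq_j,\qquad q_i\leftarrow v_i/\|v_i\|.\tag{3}$$

Each repetition takes $T_c$ consensus iterations, and the final $q_i$ is the new atom at site $i$.

The algorithm in [1] also rescales $v_i$ and fixes the sign of each atom. Neither operation changes $\mathrm{Err}$ or the matrices in (2), so we may choose signs freely. We say that the algorithm uses *random starts* if every update draws $q^{init}$ independently and uniformly from the sphere.

## IV. Analysis of Cloud K-SVD

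### A. Preliminaries

We assume the three properties of [1] for the centralized run, for all $t\le T_d$.

**[P1]** There is $C_1>0$ such that $|\langle d_j^{(t-1)},y_s-D^{(t-1)}x_s^{(t)}\rangle|\le\tau^{(t)}-C_1$ for all $s$ and all $j\notin\operatorname{supp}(x_s^{(t)})$.

**[P2]** There is $C_2\in(0,1]$ such that any $T_0$ columns of $D^{(t-1)}$ have $T_0$th singular value at least $\sqrt{C_2}$.

**[P3]** There is $r<1$ such that, for all $k$, we have $\sigma_{t,k}:=\sigma_1(E_k^{(t)})>0$ and $r_{t,k}:=\sigma_2(E_k^{(t)})/\sigma_{t,k}\le r$.

Our $C_2$ and $r^2$ are the constants $C_2'$ and $C_3'$ of [1].

Let $x_{\min}>0$ be the smallest magnitude of a nonzero entry of the centralized codes. Put $y_{\max}=\max_s\|y_s\|$ and $\sigma_{\min}=\min_{t,k}\sigma_{t,k}$, and define

$$B=\max_t\Big(\sum_k\|E_k^{(t)}\|^2\Big)^{1/2},\qquad \kappa=\max\Big\{1,\ \max_{t<T_d,\,k}\frac{\|Y\Pi_k^{(t+1)}\|}{\sigma_{t,k}}\Big\},$$

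$$\Lambda=\frac{36T_0\kappa}{C_2},\qquad \eta=\frac{C_2\min\{C_1,x_{\min},y_{\max}\}}{7\sqrt{T_0}\,y_{\max}},\qquad a(u)=\max\Big\{1,\frac{u}{1-u}\Big\}.$$

The parameter $\kappa$ compares the size of the samples that use an atom with the size of that atom's contribution. It is at most $\max\{1,\|Y\|/\sigma_{\min}\}$ and is unchanged when the data set is replicated.

*Remark 1.* Two details differ from [1].

First, $x_{\min}$ does not appear there. It is automatically positive and enters our bounds only through an additive logarithm. Both proofs need the two runs to select the same supports, and P1 alone does not stop a tiny active coefficient from vanishing. The result on equal supports in [15] also involves this parameter.

Second, [1] defines $T_{mix}$ with the Euclidean norm. That version stays bounded on lazy cycles of growing length, so we use the usual $\ell_1$ version.

### B. Main Results

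**Theorem 1 (Stability of Cloud K-SVD).** *Assume P1–P3. Fix $\delta\in(0,1)$, $h\in(0,1-r)$ and $\nu\in(r^2,1)$, and define*

$$\Gamma=T_d\log\frac{\Lambda}{h}+\sum_{t=1}^{T_d}\sum_{k=1}^K\log a(r_{t,k}+h),\tag{4}$$

$$\varepsilon=e^{-\Gamma}\,\frac{\sigma_{\min}}{B}\min\Big\{\delta,\ \frac\eta2,\ \frac{\min\{h,\nu-r^2\}}{12\sqrt{T_0}}\Big\}.\tag{5}$$

*Suppose that, at every update, the tangent of the acute angle between $q^{init}$ and a dominant left singular vector of $\hat E_k^{(t)}$ is at most $\mu$, where $\mu\ge1$. Then $\mathrm{Err}\le\delta$ provided that*

$$T_p\ge\frac{\log(2\mu/\varepsilon)}{\log(1/\nu)},\qquad T_c\ge T_{mix}\Big\lceil\log_2\frac{48N^2\mu^2}{(1-\nu)\varepsilon}\Big\rceil.\tag{6}$$

*With random starts and any $p\in(0,1)$, the angle condition holds for $\mu=\sqrt n\,T_dK/p$ with probability at least $1-p$.*

When $r<1/2$, the choice $h=1/2-r$ makes the double sum in (4) vanish. More generally, only updates with $r_{t,k}>1/2-h$ contribute to it. The corresponding term in [1] is $2(T_dK-2)\log(8C_3C_4^2N+5)$, with constants $C_3,C_4\ge1$.

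Our bound on $T_p$ does not involve $N$. With random starts, (6) is determined by the centralized run and the network, whereas several constants in [1] refer to the distributed run being analyzed.

To state rates, we call a family of instances *uniform with ratio $r$* if:

- every instance has $n<K$ and satisfies P1–P3 with this $r$ for every $T_d$;
- the quantities $T_0$, $C_1^{-1}$, $C_2^{-1}$, $\kappa$, $x_{\min}^{-1}$, $y_{\max}$, $\sigma_{\min}^{-1}$ and $B/\sqrt K$ are bounded independently of the instance and of $T_d$.

**Corollary 1.** *Fix a uniform family with ratio $r$, and fix $\delta,p\in(0,1)$. With random starts, $\mathrm{Err}\le\delta$ with probability at least $1-p$ for some*

$$T_p=\begin{cases}O(T_d+\log K),& r<1/2,\\[4pt] \dfrac{\log(r/(1-r))}{\log r^{-2}}\,T_dK+O(T_d\log K),& r\ge1/2,\end{cases}$$

*and some $T_c=O(T_{mix}(T_p+\log N))$, as well as for all larger values.*

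The next theorem shows that the change at $r=1/2$ is a property of the algorithm.

**Theorem 2 (Sharpness).** *Suppose cloud K-SVD uses random starts and exact consensus, that is, $W=\mathbf 1\mathbf 1^{\mathsf T}/N$. In each case below there are $\delta_0>0$ and a uniform family with ratio $r$, containing instances with arbitrarily large $K$, such that*

$$\Pr[\mathrm{Err}>\delta_0]\ge 3/4$$

*for every instance in the family, every $T_d\ge1$, and every $T_p\ge1$ in the stated range.*

*(a) Let $1/2<r<1$ and $1<\rho<r/(1-r)$. The range is $T_p\le T_dK\log\rho/\log r^{-2}$.*

*(b) Let $0<r<1$, and let $C_2$ be sufficiently small in terms of $r$. The family satisfies P2 with this $C_2$, has $T_0=2$, and has $\kappa$ bounded by an absolute constant. The range is $T_p\le(T_d-1)\log\frac{r^2}{2C_2}/\log r^{-2}$.*

Part (a) shows that no smaller leading constant in Corollary 1 is valid for all uniform families. Part (b) shows that the term $T_d\log(1/C_2)$ in (4) is also necessary, with its coefficient. In both parts, $\delta_0$ is independent of $K$ and $T_d$.

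### C. Roadmap to Theorem 1

The proof has two parts. The first bounds the cost of one eigenvector computation.

**Theorem 3 (Distributed power method).** *Let $\hat M_1,\dots,\hat M_N$ be positive semidefinite. Suppose their sum is nonzero, has dominant eigenvector $u$, and has eigenvalue ratio $\lambda_2/\lambda_1\le\nu-\varepsilon$, where $0<\varepsilon\le\nu<1$. Suppose $\tan\angle(u,q^{init})\le\mu$ with $\mu\ge1$. If (6) holds, then the output of (3) satisfies $\operatorname{dist}(q_i,u)\le\varepsilon$ at every site.*

The second, which is the main step, determines the accuracy needed from that computation.

**Theorem 4 (Propagation of errors).** *Assume P1–P3 and let $\varepsilon$ be given by (5). Replace (3) by any routine with the following property: whenever $\hat E_k^{(t)}$ is nonzero and its squared singular value ratio is at most $(r^2+\nu)/2$, every site obtains a unit vector within $\operatorname{dist}$ at most $\varepsilon$ of its dominant left singular vector. Then the two runs select the same supports, and $\mathrm{Err}\le\delta$.*

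The idea is that a rank-one approximation absorbs part of the error in its input. Subtracting it therefore acts on the residual error like a relaxed projection, with relaxation parameter at most $1/(1-r)$. Such a step does not increase the error when the parameter is at most 2, that is, when $r\le1/2$. The triangle inequality loses this cancellation.

## V. Worst-Case Instances

The instances for Theorem 2 are fixed points of K-SVD whose atoms are nearly parallel.

*Atoms.* Let $L\ge2$ be an integer. In case (a), set $T_0=2L$. In case (b), set $T_0=L=2$. Let $K\ge4T_0^2$ be a multiple of $2T_0$, and put $n=2+K-K/(2T_0)<K$.

Split $\{1,\dots,K\}$ into residue classes modulo $K/(2T_0)$. Assign to the $2T_0$ indices of each class the vertices $\psi_k$ of a regular simplex, that is, unit vectors with pairwise inner products $-1/(2T_0-1)$. Place the simplices in mutually orthogonal subspaces that are also orthogonal to $e_1,e_2$. For a small $\xi>0$, let $D$ have the atoms

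$$d_k=\sqrt{1-\xi^2}\,e_1+\xi\psi_k .$$

Set $\tau^{(t)}=\tau=\xi^5$, $\lambda=4+\xi$ and $\tau'=\tau/(T_0(1-\xi^2)+\xi^2)$.

*Main samples.* For a set $I$ of $T_0$ cyclically consecutive indices, define the pair

$$y_I^\pm=(1+\tau')\sum_{k\in I}d_k\ \pm\ \tfrac12r\sqrt\lambda\,e_2 .$$

Divide the atoms, in order, into $m=K/L$ groups $\mathcal G_1,\dots,\mathcal G_m$ of size $L$. In case (a), include for each $g$ the pair with $I=\mathcal G_g\cup\mathcal G_{g+1}$, which we call pair $g$, with indices taken modulo $m$. In case (b), include two copies of the pair with $I=\mathcal G_g$ for each $g$. In both cases, every atom belongs to the set $I$ of exactly four main samples.

*Auxiliary samples.* These cancel the small bias caused by the lasso. Evaluate (2) on the main samples, using the indicator of $I$ as the code and holding every atom at $d_k$. Let $\bar E_k\in\mathbb R^{n\times4}$ consist of the four selected columns at step $k$, and write

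$$\bar E_k\bar E_k^{\mathsf T}d_k=\ell_kd_k+b_k,\qquad b_k\perp d_k .$$

For each $k$, add $Q=\lceil\xi^{-7}\rceil$ copies of

$$y_k'=c_kd_k-\frac{b_k}{Qc_k},\qquad c_k=\sqrt{(\lambda-\ell_k)/Q}.$$

**Proposition 1.** *Let $\xi$ be sufficiently small in terms of $r$ and $L$. Then the construction is well defined, and K-SVD started at $D$ returns $D$ at every iteration, with $r_{t,k}=r$. The code of $y_I^\pm$ is the indicator of $I$, and the code of $y_k'$ has support $\{k\}$. As $K$ varies, the instances form a uniform family with $C_2=\xi^2/2$ and $\kappa=O(T_0)$.*

## VI. Conclusion

We have shown that errors in cloud K-SVD do not compound across atoms when the singular value ratio is below $1/2$. Above that value, the worst-case growth factor per atom is $r/(1-r)$. This gives the optimal leading constant for the number of power iterations above the threshold and the optimal growth in $T_d$ below it.

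Two questions remain open. The sparsity $T_0$ in Theorem 2(a) is independent of $K$ and $T_d$ but depends on $r$ and $\rho$, so the threshold for a prescribed small $T_0$ may be larger than $1/2$. We also prove no lower bound on the number of consensus iterations.

## Appendix A: Proof of Theorem 3

Scale $M=\sum_j\hat M_j$ so that $\lambda_1=1$. Then $\|\hat M_j\|_2\le1$ for every $j$. Put $b=(1-\nu)\varepsilon/6$ and $c=(1+\mu^2)^{-1/2}$. Submultiplicativity of the maximum row-sum norm, together with (6), gives

$$\max_i\big\|e_i^{\mathsf T}W^{T_c}-\tfrac1N\mathbf 1^{\mathsf T}\big\|_1\le2^{-\lfloor T_c/T_{mix}\rfloor}\le\frac{bc^2}{4N^2}.\tag{7}$$

Define a reference sequence by $\bar q^{(0)}=q^{init}$ and $\bar q^{(l+1)}=\bar v/\|\bar v\|$, where $\bar v=\sum_j\hat M_jq_j^{(l)}$. Let $\theta_l$ be the acute angle between $\bar q^{(l)}$ and $u$. We claim that

$$\tan\theta_l\le\nu^l\mu+(1-\nu^l)\frac\varepsilon3,\qquad \max_i\|q_i^{(l)}-\bar q^{(l)}\|\le\frac{bc}N .$$

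Both bounds hold at $l=0$. Assume them at $l$. Then $\cos\theta_l\ge c$ and $\|\bar v-M\bar q^{(l)}\|\le bc\le b\cos\theta_l$. Hence $\|\bar v\|\ge|u^{\mathsf T}\bar v|\ge(1-b)\cos\theta_l\ge c/2$, and

$$\tan\theta_{l+1}\le\frac{(\nu-\varepsilon)\tan\theta_l+b}{1-b}\le\nu\tan\theta_l+2b .$$

This gives the first bound at $l+1$. By (7), $\|Nv_i-\bar v\|\le bc^2/(4N)$. Therefore $\|q_i^{(l+1)}-\bar q^{(l+1)}\|\le2\|Nv_i-\bar v\|/\|\bar v\|\le bc/N$, which is the second bound.

At $l=T_p$ we obtain $\operatorname{dist}(q_i,u)\le\varepsilon/2+\varepsilon/3+\varepsilon/6=\varepsilon$. ∎

## Appendix B: Proof of Theorem 4

The first lemma measures how much of a perturbation a rank-one approximation absorbs.

**Lemma 1.** *Let $E,E'$ be nonzero matrices with singular value ratios $\varrho,\varrho'<1$ and best rank-one approximations $A,A'$. Then $Z=A'-A$ satisfies*

$$\langle Z,E'-E\rangle\ge\Big(1-\frac{\varrho+\varrho'}2\Big)\|Z\|^2 .$$

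*Proof.* Let $u\in(\varrho,1)$. By the Eckart–Young theorem, $A$ is also a best rank-one approximation of $A+(E-A)/u$. Comparing it with $A'$ gives $\|(E-A)/u\|^2\le\|(E-A)/u-Z\|^2$. Expanding and letting $u\downarrow\varrho$ gives $\langle E-A,Z\rangle\le\varrho\|Z\|^2/2$. In the same way, $\langle E'-A',-Z\rangle\le\varrho'\|Z\|^2/2$. Add the two inequalities. ∎

The second lemma combines these inequalities over successive atoms. For a sequence of matrices, write $\|Z\|_{(k)}=(\sum_{j\le k}\|Z_j\|^2)^{1/2}$.

**Lemma 2.** *Let $h>0$, $a_j\ge1$, and $U_j=Z_1+\dots+Z_j$ with $U_0=0$. Suppose that for $j\le k$,*

$$\Big(\frac1{1+a_j}+\frac h2\Big)\|Z_j\|^2\le\langle Z_j,f_j-U_{j-1}\rangle .$$

*Then $\|Z\|_{(k)}\le\frac2h\,a_1\cdots a_k\,\|f\|_{(k)}$.*

*Proof.* Expanding both sides verifies the identity

$$\|U+Z\|^2=a^2\|U\|^2+2a\Big(\langle U,Z\rangle+\frac{\|Z\|^2}{1+a}\Big)-\frac{a-1}{a+1}\|(a+1)U+Z\|^2 .$$

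With the hypothesis, it gives

$$\|U_j\|^2\le a_j^2\|U_{j-1}\|^2+2a_j\big(\langle Z_j,f_j\rangle-\tfrac h2\|Z_j\|^2\big).$$

Put $P_j=a_1\cdots a_j$ and $w_j=a_j/P_j^2\in[P_k^{-2},1]$. Dividing by $P_j^2$ and summing over $j$ gives $\frac h2\sum_jw_j\|Z_j\|^2\le\sum_jw_j\langle Z_j,f_j\rangle$. By Cauchy–Schwarz, $\sum_jw_j\|Z_j\|^2\le(2/h)^2\sum_jw_j\|f_j\|^2$. The bounds on $w_j$ finish the proof. ∎

*Proof of Theorem 4.* Define

$$\beta=\frac{\min\{h,\nu-r^2\}}{12},\quad \Phi_t=\prod_ka(r_{t,k}+h),\quad m_0=\varepsilon B,\quad m_t=\frac{\Lambda\Phi_t}h\,m_{t-1}.$$

The sequence $m_t$ is increasing, and (5) gives

$$m_{T_d}=\sigma_{\min}\min\{\delta,\ \eta/2,\ \beta/\sqrt{T_0}\}.\tag{8}$$

Let $\delta_{t,k}=\max_i\operatorname{dist}(\hat d_{i,k}^{(t)},d_k^{(t)})$. We prove by induction on $t\ge1$ that the supports agree in iteration $t$ and that

$$\sum_k\sigma_{t,k}^2\delta_{t,k}^2\le m_t^2.\tag{9}$$

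By (8), this implies the theorem. We omit the superscript $(t)$.

*Sparse coding.* Put $F_k=\hat G_k-G_k$. If $t=1$, the codes are unique by Lemma 3 in Appendix E, so $F_k=0$.

If $t>1$, then (8) and (9) let us choose signs so that $\|\hat d_{i,k}^{(t-1)}-d_k^{(t-1)}\|\le\sqrt2\,\delta_{t-1,k}\le\eta$. Lemma 3 shows that the supports agree. Summing its bound over the samples gives

$$\|F\|_{(K)}^2\le\frac{98}{C_2^2}\sum_k\delta_{t-1,k}^2\|Y\Pi_k\|^2\le\Big(\frac{10\kappa\,m_{t-1}}{C_2}\Big)^2 .$$

Put $g=12\kappa m_{t-1}/C_2$. In both cases,

$$\|F\|_{(K)}+2\varepsilon B\le g,\qquad m_t=3T_0\Phi_tg/h.\tag{10}$$

Each column is selected by at most $T_0$ of the matrices $\Pi_j$. Thus, for matrices $X_j=X_j\Pi_j$ and index sets $J_k\subseteq J$, Cauchy–Schwarz in each column gives

$$\Big\|\sum_{j\in J}X_j\Big\|^2\le T_0\sum_{j\in J}\|X_j\|^2,\qquad \sum_k\Big\|\sum_{j\in J_k}X_j\Pi_k\Big\|^2\le T_0^2\sum_{j\in J}\|X_j\|^2.\tag{11}$$

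*Dictionary update.* We show by induction on $k$ that

$$\|\hat E_j-E_j\|\le\beta\sigma_{t,j}\quad\text{for all }j\le k.\tag{12}$$

This is vacuous for $k=0$. Assume it for some $k\le K$, and let $j\le k$. By Weyl's inequality, $\hat E_j$ is nonzero and its singular value ratio satisfies

$$\hat r_j\le\frac{r_{t,j}+\beta}{1-\beta}\le r_{t,j}+3\beta .$$

Hence $\hat r_j\le r_{t,j}+h$ and $\hat r_j^2\le r^2+6\beta\le(r^2+\nu)/2$. The routine is therefore $\varepsilon$-accurate at update $j$.

Let $\hat u_j$ be the dominant left singular vector of $\hat E_j$, and define

$$Z_j=\hat u_j\hat u_j^{\mathsf T}\hat E_j-A_j,\qquad V_j=\hat A_j-\hat u_j\hat u_j^{\mathsf T}\hat E_j .$$

Working column by column gives $\|V_j\|\le\varepsilon\|\hat E_j\|\le2\varepsilon\|E_j\|$, so $\|V\|_{(k)}\le2\varepsilon B$. With $U_j$ as in Lemma 2, equation (2) gives

$$\hat E_j-E_j=f_j-U_{j-1}\Pi_j,\qquad f_j=-\Big(\sum_{l<j}V_l+\sum_{l>j}F_l\Big)\Pi_j.\tag{13}$$

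By (10) and (11), $\|f\|_{(k)}\le T_0g$.

Put $a_j=a(r_{t,j}+h)$, so that $1/(1+a_j)\le1-r_{t,j}-h$. Since $Z_j=Z_j\Pi_j$, Lemma 1 gives

$$\langle Z_j,f_j-U_{j-1}\rangle\ge\Big(1-r_{t,j}-\frac h2\Big)\|Z_j\|^2\ge\Big(\frac1{1+a_j}+\frac h2\Big)\|Z_j\|^2 .$$

Lemma 2 now yields $\|Z\|_{(k)}\le2T_0\Phi_tg/h$. By (10),

$$\|Z\|_{(k)}+g\le m_t.\tag{14}$$

If $k<K$, then (13) also holds for $j=k+1$. Together with (8), (10), (11) and (14), it gives

$$\|\hat E_{k+1}-E_{k+1}\|\le\sqrt{T_0}\,\big(\|Z\|_{(k)}+g\big)\le\beta\sigma_{\min}.$$

This extends (12) to $k+1$. Consequently (14) holds for $k=K$.

Finally, $\sigma_{t,k}\operatorname{dist}(\hat u_k,d_k)=\|(I-\hat u_k\hat u_k^{\mathsf T})Z_k\|\le\|Z_k\|$. Thus $\sigma_{t,k}\delta_{t,k}\le\|Z_k\|+\varepsilon\sigma_{t,k}$, and

$$\Big(\sum_k\sigma_{t,k}^2\delta_{t,k}^2\Big)^{1/2}\le\|Z\|_{(K)}+\varepsilon B\le m_t .$$

This proves (9). ∎

## Appendix C: Proof of Theorem 1 and Corollary 1

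By (5), $(r^2+\nu)/2\le\nu-\varepsilon$. Theorem 3 therefore shows that (3) has the property required in Theorem 4, which gives $\mathrm{Err}\le\delta$.

A uniform unit vector $q$ satisfies $\Pr[|u^{\mathsf T}q|\le1/\mu]\le\sqrt n/\mu$ for every fixed unit vector $u$. Each matrix $\hat E_k^{(t)}$ is determined before its starting vector is drawn. A union bound over the $T_dK$ updates proves the last assertion of Theorem 1.

For the corollary with $r<1/2$, take $h=1/2-r$ and $\nu=1/4$. Then $\Gamma=O(T_d)$ and $\log(2\mu/\varepsilon)=O(T_d+\log K)$.

For $r\ge1/2$, take $h=(1-r)/(K+1)$ and $\nu=r^2+(1-r^2)/(K+1)$. Then $a(r+h)\le(1+1/K)^2\,r/(1-r)$, so

$$\log(2\mu/\varepsilon)\le T_dK\log\frac r{1-r}+O(T_d\log K).$$

Also $1/\log(1/\nu)=1/\log r^{-2}+O(1/K)$. Substituting in (6) proves both cases. ∎

## Appendix D: Proof of Proposition 1 and Theorem 2

Constants in $O(\cdot)$ depend only on $r$, and subscripts indicate further dependence. No constant depends on $K$, $T_d$ or $T_p$.

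*Proof of Proposition 1.* By Gershgorin's theorem, the Gram matrix of any $T_0$ of the vectors $\psi_k$ has eigenvalues at least $1/2$. This gives P2 with $C_2=\xi^2/2$.

The indices of a main set $I$ lie in different residue classes, so

$$D_I^{\mathsf T}D_I=(1-\xi^2)\mathbf 1\mathbf 1^{\mathsf T}+\xi^2\,\mathrm{Id}.\tag{15}$$

With the indicator code, the residual of $y_I^\pm$ is $\tau'\sum_{k\in I}d_k\pm\frac12r\sqrt\lambda\,e_2$. Its inner product with $d_j$ equals $\tau$ for $j\in I$ and lies in $[0,\tau-\tau'\xi^2]$ otherwise. By the optimality criterion in Appendix E, this code is the unique lasso solution.

With the atoms held fixed, update $k$ multiplies the residual by $\mathrm{Id}-d_kd_k^{\mathsf T}$. Each column of $\bar E_k$ therefore equals $d_k\pm\frac12r\sqrt\lambda\,e_2$ plus a vector of norm at most $2\tau$. That vector is orthogonal to $e_2$ and is the same for both members of a pair. It follows that

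$$\ell_k=4+O(\tau),\qquad \|b_k\|=O(\tau),\qquad b_k\perp e_2,\qquad \bar E_k\bar E_k^{\mathsf T}e_2=r^2\lambda e_2 .$$

Hence $c_k=\xi^4(1+O(\xi))>\tau$ and $\|b_k\|/(Qc_k)=O(\tau\xi^3)$. Give $y_k'$ the single coefficient $c_k-\tau$ on $d_k$. Its residual has inner product $\tau$ with $d_k$. Its inner product with any other atom has magnitude at most $\tau(1-\xi^2)+O(\tau\xi^3)\le\tau-\tau\xi^2/2$. So this is its unique lasso code, and P1 holds with a margin independent of $K$.

Let $M_k=\bar E_k\bar E_k^{\mathsf T}+Qy_k'y_k'^{\mathsf T}$. By construction, $M_kd_k=\lambda d_k$ and $M_ke_2=r^2\lambda e_2$. Since $Q\|y_k'\|^2=O(\xi)$, all its other eigenvalues are $O(\xi)$. Induction on $k$ shows that K-SVD has $E_kE_k^{\mathsf T}=M_k$ and returns $d_k$, with singular value ratio $r$.

Finally, $\sigma_{t,k}=\sqrt\lambda$, $B=O(\sqrt K)$ and $x_{\min}\ge\xi^4/2$, while $y_{\max}$ and $\|Y\Pi_k\|$ are at most an absolute constant times $T_0$. The family is therefore uniform. ∎

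We now prove Theorem 2. Put $a=r/(1-r)$ and $\zeta=r^{2T_p}$. The constants are chosen in this order:

1. in case (a), $L$ is large;
2. $\xi$ is small;
3. an integer $T_*$ is large;
4. $\delta_0$ is small.

The family consists of all instances with $4^{-(m-2)}\le\xi^3$. Consensus is exact, so all sites hold the same dictionary.

The deterministic estimates below assume

$$\mathrm{Err}\le\delta_0.\tag{H}$$

We choose signs so that each $\hat d_k$ is near $d_k$. By Lemma 3, the supports never change under (H). The auxiliary samples then always contribute the same matrix $Qy_k'y_k'^{\mathsf T}$ to update $k$.

### Step 1: Blocks

A *block* consists of the $L$ updates of one group in one iteration. Number its atoms $l=1,\dots,L$. Restrict all matrices to the group's four main samples, ordered with signs $+,-,+,-$. In case (a), the block of group $g$ lists pair $g-1$ before pair $g$.

The residual is the data minus all current atom contributions. We use the following differences between the cloud run and the centralized run:

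- $\Delta_l$ is the difference of the residuals after $l$ updates of the block;
- $F_l=\hat G_l-G_l$;
- $H_l=\Delta_{l-1}+F_l$ is the difference of the error matrices;
- $v_l=\hat d_l-d_l$ is the error of the new atom, and $\theta_l=e_2^{\mathsf T}v_l$.

Let $\iota_l=\hat d_l-\hat u_l$ be the power method error, where $\hat u_l$ is the exact dominant eigenvector in the cloud run. Define the size of the block's input by

$$R=\|\Delta_0\|+\sum_l(\|F_l\|+\|\iota_l\|).$$

Each column involved is a Lipschitz function of at most $T_0$ old atoms and $T_0$ new atoms, and $\hat u_l-d_l=O(\|H_l\|)$. Under (H), all these quantities are therefore $O_{L,\xi}(\delta_0)$. We choose $\delta_0$ so that they are at most $\xi$.

### Step 2: Linearization of a block

Put $p_1=\frac12(1,1,1,1)^{\mathsf T}$, $p_2=\frac12(1,-1,1,-1)^{\mathsf T}$ and $E^0=2e_1p_1^{\mathsf T}+2re_2p_2^{\mathsf T}$. For $H\in\mathbb R^{n\times4}$, write $\alpha(H)=e_2^{\mathsf T}Hp_1$ and $\beta(H)=e_1^{\mathsf T}Hp_2$.

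One update is the map

$$(E,C,\iota)\ \mapsto\ \big(d,\ (\mathrm{Id}-dd^{\mathsf T})E\big),\qquad d=u(EE^{\mathsf T}+C)+\iota,$$

where $u(\cdot)$ is the dominant unit eigenvector near $e_1$. The matrix $E^0E^{0\mathsf T}$ has top eigengap $4(1-r^2)$. The first two derivatives of the map are therefore bounded near $(E^0,0,0)$ in terms of $r$ alone.

Both runs evaluate this map within $O(\xi)$ of that point, with the same $C$. Let $P=\mathrm{Id}-e_1e_1^{\mathsf T}-e_2e_2^{\mathsf T}$. First-order eigenvector perturbation gives, up to errors $O(\xi(\|H_l\|+\|\iota_l\|))$,

$$v_l=\mathcal UH_l+\iota_l,\qquad \Delta_l=(\mathrm{Id}-e_1e_1^{\mathsf T})H_l+\mathcal Bv_l,\tag{16}$$

where

$$\mathcal UH=\frac{\alpha(H)+r\beta(H)}{2(1-r^2)}\,e_2+\tfrac12PHp_1,\qquad \mathcal Bv=-(ve_1^{\mathsf T}+e_1v^{\mathsf T})E^0 .$$

In particular, all of $H_l$, $\Delta_l$ and $v_l$ are $O_L(R)$. Up to errors $O_L(\xi R)$,

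$$\theta_l=\frac{\alpha(H_l)+r\beta(H_l)}{2(1-r^2)}+e_2^{\mathsf T}\iota_l,\qquad \alpha(\Delta_l)=\alpha(H_l)-2\theta_l,\qquad \beta(\Delta_l)=-2r\theta_l.\tag{17}$$

Define $\mathcal JH=(\mathrm{Id}-e_1e_1^{\mathsf T})H+\mathcal B\,\mathcal UH$. On the subspace $\alpha=\beta=0$, this map is an orthogonal projection. On the orthogonal complement, in the coordinates $(\alpha,\beta)$, it has the matrix

$$-\frac r{1-r^2}\begin{pmatrix}r&1\\1&r\end{pmatrix}.$$

Thus $\mathcal J$ is self-adjoint. It has eigenvalue $-a$ on $V=(e_2p_1^{\mathsf T}+e_1p_2^{\mathsf T})/\sqrt2$, and all its other eigenvalues lie in $[0,1]$.

For case (a), define

$$s=(-a)^L\langle V,\Delta_0\rangle+\sum_{l=1}^L(-a)^{L-l}\Big(-a\langle V,F_l\rangle-\sqrt2(1+r)\,e_2^{\mathsf T}\iota_l\Big).\tag{18}$$

Since $\langle V,\mathcal Bv\rangle=-\sqrt2(1+r)e_2^{\mathsf T}v$, iterating (16) gives the first estimate below. Summing the middle identity of (17) then gives the second:

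$$\Delta_L=sV+O(R),\qquad \sum_l\theta_l=-\frac s{2\sqrt2}+O(R).\tag{19}$$

These constants are independent of $L$, because the errors $O_L(\xi R)$ are at most $R$ once $\xi$ is small.

### Step 3: The lasso step

Consider a main pair with support $I$. Let $v_k$, $k\in I$, be the atom errors from the preceding iteration. Let $\bar v$ be their largest norm, and let $\bar\theta$ be the mean of $\theta_k=e_2^{\mathsf T}v_k$ over $I$.

By (15) and (H), $(\hat D_I^{\mathsf T}\hat D_I)^{-1}=\xi^{-2}(\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/T_0)+O(1)$ and $\|\hat D_I^+\|_2=O(1/\xi)$. The centralized lasso residual is $\pm re_2+O(\xi)$. Formulas (23) and (24) of Appendix E now show that the lasso residual changes by $O_L(\bar v/\xi)$, and that the two columns of $F_k$ for this pair are

$$\pm r\xi^{-2}(\theta_k-\bar\theta)\,e_1+O_L(\bar v/\xi).\tag{20}$$

### Step 4: The power method errors

In case (a), number all blocks chronologically by $j=1,\dots,mT_d$. In case (b), block $j$ is the block of $\mathcal G_1$ in iteration $j$.

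Realize each start as a normalized standard Gaussian vector. Let $z_1,\dots,z_5$ be its coordinates along the top five eigenvectors $u_1,\dots,u_5$ of the current matrix, chosen from the past with $u_1^{\mathsf T}e_1\ge0$ and $u_2^{\mathsf T}e_2\ge0$. These coordinates are independent standard Gaussians across all updates, whether or not (H) holds. Put

$$\chi=z_2/z_1,\qquad \bar\chi=\|(z_2,\dots,z_5)\|/|z_1| .$$

Then $\chi$ is standard Cauchy, with density at most $1/\pi$, and $\Pr[\bar\chi>x]\le2/x$.

At the very first update, the tangent of the atom's error angle is at least $\zeta|\chi|$, and $|\chi|\ge1/6$ with probability more than $7/8$. Taking $\delta_0$ small therefore proves the theorem for $T_p\le T_*$. From now on, $T_p>T_*$.

Set $w_l=(-a)^{L-l}$ in case (a), and $(w_1,w_2)=(2/(1-r^2),-1)$ in case (b). Let $\mathcal E$ be the event that:

- every update of block $j$ has $\bar\chi\le32Lj^2$, for all $j$;
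- block 1 has $|\sum_lw_l\chi_l|\ge|w_1|/6$.

These conditions fail with probability at most $\pi^2/96$ and $1/(3\pi)$, respectively. Hence $\Pr[\mathcal E]\ge3/4$. It remains to show that $\mathcal E$ and (H) cannot both hold, so assume both.

Each current matrix has rank at most five. Its power iterate is the normalization of

$$u_1+\sum_{i=2}^5(\lambda_i/\lambda_1)^{T_p}(z_i/z_1)\,u_i .$$

Here $u_2=e_2+O(\xi)$, and $\hat\nu:=\lambda_2/\lambda_1=r^2+O(\|H_l\|)\le r$. The sum has norm $O(\xi)$ by (H). It follows that

$$\|\iota_l\|\le\hat\nu^{T_p}\bar\chi_l,\qquad e_2^{\mathsf T}\iota_l=\hat\nu^{T_p}\big(\chi_l+O(\xi\bar\chi_l)\big),\qquad |\hat\nu^{T_p}-\zeta|=O_L(T_pr^{T_p}R).$$

The last estimate uses the mean value theorem.

Write $R_j$ for the value of $R$ in block $j$. If $4^{j-2}\zeta\le6$, then $j=O(T_p)$. Since $T_p^3r^{T_p}\to0$, we can choose $T_*$ so that every such block satisfies

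$$\sum_l\|\iota_l\|\le32L^2j^2\zeta+\xi^3R_j.\tag{21}$$

In block 1 we have $\Delta_0=F_l=0$. Therefore, for $T_*$ large,

$$R_1\le64L^2\zeta,\qquad e_2^{\mathsf T}\iota_l=\zeta\chi_l+O_L(\xi\zeta).\tag{22}$$

### Step 5: Proof of part (a)

Put $\gamma=a^{-L/2}$ and $\Phi=a^L/4$. For large $L$, we have $\Phi\ge\max\{4,\rho^L\}$. Let $s_j$ be the value of (18) in block $j$. By (H), $s_j=O_{L,\xi}(\delta_0)$, so we may assume that $|s_j|<2/(3a)$ for all $j$.

By (18), (22) and $\mathcal E$, we have $|s_1|\ge a^{L-1}\zeta/6$. Hence $R_1\le\gamma|s_1|$ for large $L$. We prove by induction that, for $j\ge2$,

$$|s_j|\ge\Phi|s_{j-1}|,\qquad R_j\le\gamma|s_j| .$$

Write $\bar s=|s_{j-1}|$. By the induction hypothesis, $1\ge\bar s\ge4^{j-2}a^{L-1}\zeta/6$. Thus (21) applies to block $j$. Since $j^2\le4^{j-1}$, for large $L$ it gives

$$\sum_l\|\iota_l\|\le\gamma\bar s+\xi^3R_j .$$

Call a block *old* if its index is at most $j-m+1$. By the induction hypothesis, its atom and residual errors are $O_L(4^{-(m-2)}\bar s)=O_L(\xi^3\bar s)$. By Step 3, their effect after a lasso step is $O_L(\xi\bar s)$. The initial atoms have no error and count as old.

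*Suppose block $j$ updates a group $g\ge2$.* The matrices $F_l$ depend on groups $g-1,g,g+1$ of the preceding iteration, all of which are old. The last two columns of $\Delta_0$ come from a lasso step with old atoms if $g<m$, and from the old block $j-m+1$ if $g=m$. The first two columns of $\Delta_0$ are the last two columns of $\Delta_L$ from block $j-1$.

Write $V=[V_0\ V_0]$, where $\|V_0\|^2=1/2$. By (19),

$$\Delta_0=s_{j-1}[V_0\ \ 0]+O(\gamma\bar s),\qquad \sum_l\|F_l\|=O(\gamma\bar s).$$

It follows that $R_j=O(\bar s)$, and then that $\sum_l\|\iota_l\|=O(\gamma\bar s)$. Formula (18) gives

$$s_j=(-a)^Ls_{j-1}\big(\tfrac12+O(\gamma)\big).$$

For large $L$, this yields $|s_j|\ge\Phi\bar s$ and $R_j\le\gamma\Phi\bar s\le\gamma|s_j|$.

*Suppose block $j$ updates group 1.* Its inputs come directly from the lasso step on pairs $m$ and 1. The only atoms involved that are not old belong to $\mathcal G_m$, which was updated in block $j-1$. Put

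$$\phi=-\frac{r}{2L\xi^2}\sum_{k\in\mathcal G_m}\theta_k .$$

By (19), $|\phi|=r\bar s(1+O(\gamma))/(4\sqrt2L\xi^2)$. Step 3 gives

$$F_l=\phi\,e_1(1,-1,0,0)+O_L(\xi|\phi|),\qquad \Delta_0=O_L(\xi|\phi|).$$

Hence $R_j\le2L|\phi|$ and $\sum_l\|\iota_l\|=O_L(\xi|\phi|)$. By (18),

$$s_j=\frac\phi{\sqrt2}\sum_{l=1}^L(-a)^l+O_L(\xi|\phi|).$$

The sum has magnitude at least $(a^L-1)/2$. For large $L$ and then small $\xi$, we obtain $|s_j|\ge\Phi|\phi|\ge\Phi\bar s$ and $R_j\le\gamma\Phi|\phi|\le\gamma|s_j|$. This completes the induction.

For $T_p$ in the stated range, the last block therefore satisfies

$$|s_{mT_d}|\ge\frac2{3a}\Phi^{mT_d}\zeta\ge\frac2{3a}\rho^{KT_d}r^{2T_p}\ge\frac2{3a},$$

which is a contradiction.

### Step 6: Proof of part (b)

Here $L=2$, and different groups share no samples. Let $s_j=\theta_1-\theta_2$ in block $j$. By (H), we may assume that $|s_j|<1/4$ for all $j$.

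In block 1, (17) and (22) give $s_1=\zeta(w_1\chi_1+w_2\chi_2)+O(\xi\zeta)$. Thus $|s_1|\ge\zeta/4$. The atom errors are $O(\zeta)$, so they are at most $\xi^{-1/2}|s_1|$.

Take $\xi$ small enough that $r^2\xi^{-2}\ge4$. We prove by induction that, for $j\ge2$, we have $|s_j|\ge r^2\xi^{-2}|s_{j-1}|$ and the atom errors of block $j$ are at most $\xi^{-1/2}|s_j|$.

Put $\phi=rs_{j-1}/(2\xi^2)$. By Step 3, up to errors $O(\sqrt\xi\,|\phi|)$,

$$\Delta_0=0,\qquad F_1=2\phi\,e_1p_2^{\mathsf T},\qquad F_2=-2\phi\,e_1p_2^{\mathsf T}.$$

Since $1\ge|s_{j-1}|\ge4^{j-2}\zeta/4$, estimate (21) applies. It gives $R_j=O(|\phi|)$ and $\sum_l\|\iota_l\|=O(\xi^2|\phi|)$. Applying (17) twice gives, up to errors $O(\sqrt\xi\,|\phi|)$,

$$\theta_1=\frac{r\phi}{1-r^2},\qquad \theta_2=-\frac{2\theta_1}{1-r^2}.$$

Consequently

$$s_j=\Big(\frac{r^2(3-r^2)}{2(1-r^2)^2}+O(\sqrt\xi)\Big)\frac{s_{j-1}}{\xi^2}.$$

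The fraction in parentheses is at least $3r^2/2$, and the new atom errors are $O(|\phi|)=O(|s_j|)$. Both induction claims follow for small $\xi$.

Since $\xi^2=2C_2$, for $T_p$ in the stated range we obtain

$$|s_{T_d}|\ge\frac14\Big(\frac{r^2}{2C_2}\Big)^{T_d-1}r^{2T_p}\ge\frac14,$$

which is a contradiction. This proves Theorem 2. ∎

## Appendix E: Other Results

We use the following optimality criterion for the lasso [16]. Let $x$ have support $I$, and let $w=y-Dx$. If $x$ is a minimizer, then $D_I^{\mathsf T}w=\tau\operatorname{sgn}(x_I)$. Conversely, suppose this equation holds, $D_I$ has full column rank, and $|d_j^{\mathsf T}w|<\tau$ for all $j\notin I$. Then $x$ is the unique minimizer.

**Lemma 3 (Stability of sparse coding).** *Assume P1 and P2. Let $D=D^{(t-1)}$, $y=y_s$ and $x=x_s^{(t)}$, and let $I$ be the support of $x$. Let $\hat D=D+H$ have unit columns, and suppose every column of $H$ has norm at most $\eta$. Then the lasso solution $\hat x$ for $\hat D$ is unique and has support $I$. Moreover,*

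$$\sum_{k\in I}\|\hat d_k\hat x(k)-d_kx(k)\|^2\le\frac{49}{C_2^2}\|y\|^2\|H_I\|^2 .$$

*Proof.* Put $w=y-Dx$. Since $\langle Dx,w\rangle=\tau^{(t)}\|x\|_1\ge0$, we have $\|w\|\le\|y\|$ and $\|x\|\le\|y\|/\sqrt{C_2}$. Also $\|H_I\|\le\sqrt{T_0}\,\eta\le\sqrt{C_2}/2$, so the singular values of $\hat D_I$ are at least $\sqrt{C_2}/2$.

Define $\hat x$, supported in $I$, by $\hat D_I^{\mathsf T}\hat w=D_I^{\mathsf T}w$, where $\hat w=y-\hat D\hat x$. Solving this system gives

$$\hat x_I-x_I=(\hat D_I^{\mathsf T}\hat D_I)^{-1}H_I^{\mathsf T}w-\hat D_I^+H_Ix_I,\tag{23}$$

$$\hat w-w=-(\mathrm{Id}-\hat D_I\hat D_I^+)H_Ix_I-(\hat D_I^+)^{\mathsf T}H_I^{\mathsf T}w.\tag{24}$$

If $I$ is empty, both differences are zero. By (23), $\|\hat x-x\|\le6\|y\|\|H_I\|/C_2<x_{\min}$, so $\hat x$ has the same signs as $x$. By (24), $\|\hat w-w\|\le3\|y\|\|H_I\|/\sqrt{C_2}$. Hence, for $j\notin I$,

$$|\hat d_j^{\mathsf T}\hat w-d_j^{\mathsf T}w|\le\|\hat w-w\|+\eta\|w\|\le4\sqrt{T_0}\,\eta\,y_{\max}/C_2<C_1 .$$

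By P1 and the criterion above, $\hat x$ is the unique minimizer.

Finally, $\hat d_k\hat x(k)-d_kx(k)=\hat d_k(\hat x(k)-x(k))+(\hat d_k-d_k)x(k)$. The square root of the sum in the statement is therefore at most $\|\hat x-x\|+\|x\|\|H_I\|\le7\|y\|\|H_I\|/C_2$. ∎

## References

[1] H. Raja and W. U. Bajwa, "Cloud K-SVD: A collaborative dictionary learning algorithm for big, distributed data," *IEEE Trans. Signal Process.*, vol. 64, no. 1, 2016; arXiv:1412.7839.

[2] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Trans. Signal Process.*, vol. 54, no. 11, 2006.

[3] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014.

[4] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, vol. 22, no. 238, 2021.

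[5] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[6] A. Daneshmand, Y. Sun, G. Scutari, F. Facchinei, and B. M. Sadler, "Decentralized dictionary learning over time-varying digraphs," arXiv:1808.05933, 2018.

[7] Q. Lu and L. Lian, "Decentralized complete dictionary learning via $\ell^4$-norm maximization," arXiv:2211.03628, 2022.

[8] S. Ruetz and K. Schnass, "Convergence of alternating minimisation algorithms for dictionary learning," arXiv:2304.01768, 2023.

[9] F. Liao, J. L. Kim, C. Barnum, and A. Kyrillidis, "On the error-propagation of inexact Hotelling's deflation for principal component analysis," arXiv:2310.04283, 2023.

[10] M. Alizadeh Vandchali, F. Liao, and A. Kyrillidis, "One rank at a time: Cascading error dynamics in sequential learning," arXiv:2505.22602, 2025.

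[11] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[12] F. Feppon and P. F. J. Lermusiaux, "A geometric approach to dynamical model order reduction," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[13] P. Breiding and N. Vannieuwenhoven, "Sensitivity of low-rank matrix recovery," arXiv:2103.00531, 2021.

[14] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. Appl.*, vol. 14, 1954.

[15] N. A. Mehta and A. G. Gray, "On the sample complexity of predictive sparse coding," arXiv:1202.4050, 2012.

[16] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, no. 6, 2004.
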